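# Minimax optimal penalized EM for sparse two-component mixture linear regression at every signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for penalized EM algorithms in high-dimensional mixture linear regression typically require a large signal-to-noise ratio $\Delta$. We remove this requirement for two components with arbitrary $s$-sparse coefficient vectors and unknown proportions bounded away from zero. The noise is Gaussian with known variance, and the predictors are sub-Gaussian and satisfy a small-ball condition. Let $m=s\log(ep/s)$, let $n\gtrsim m$, and suppose that the initial error is at most a small multiple of $\Delta$. A penalized EM algorithm, whose M-step becomes a rescaled gradient step when the signal is weak, then converges geometrically without sample splitting. Its error, in units of the noise level, is of order
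$$\min\Big\{\Delta,\ \sqrt{\frac mn}+\frac1\Delta\sqrt{\frac mn}+\frac1{\Delta^2\sqrt n}\Big\}.$$
For $2\le s\le p/4$ we prove a matching minimax lower bound at every $\Delta>0$. For large $\Delta$ the algorithm is that of Wang, Zhang and Mai, and our bound removes the factor $\log n$ from their rate.

## 1 Introduction

Let $X\in\mathbb R^p$ be a predictor and $Y$ a real response. In the two-component mixture linear regression model,
$$Y=X^T\beta_W+\sigma\xi,\qquad \mathbb P(W=k)=\omega_k,\quad k=1,2,\tag{1}$$
where $\xi\sim N(0,1)$, the label $W$ is unobserved, and $X,W,\xi$ are independent. We treat $\sigma$ as known and rescale so that $\sigma=1$. The true vectors $\beta_1^*,\beta_2^*$ have at most $s$ nonzero entries each, and $p$ may far exceed the sample size $n$. Write
$$\Delta=\|\beta_1^*-\beta_2^*\|_2,\qquad m=s\log(ep/s),\qquad \varepsilon=\sqrt{m/n}.$$
Here $\Delta$ is the signal-to-noise ratio, and $\varepsilon$ is the minimax rate when the labels are observed.

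Model (1) is usually fitted by the EM algorithm, for which Balakrishnan et al. (2017) developed a local finite-sample theory. In high dimensions, Wang et al. (2015), Yi and Caramanis (2015) and Zhang et al. (2020) analyzed truncated or penalized versions that use a fresh batch of data in each iteration. Wang, Zhang and Mai (2024), hereafter WZM, dispensed with this splitting. They proved that a group lasso penalized EM algorithm, started within a small multiple of $\Delta$ from the truth, reaches the error $\log n\sqrt{s\log p/n}$. Their theorem assumes Gaussian predictors and bounded $\|\beta_k^*\|_2$. All these results require $\Delta$ to exceed a large constant.

Weak signals have mainly been studied in restricted models. Chen et al. (2014) derived minimax rates for balanced mixtures without sparsity. For $\beta_2=-\beta_1$, $\omega_1=1/2$ and $n\gtrsim p$, Kwon et al. (2021) showed that EM attains these rates up to logarithmic factors. Their bound on the number of iterations grows like $\Delta^{-2}$, and they list unknown proportions and faster algorithms as open directions. Fan et al. (2018) studied detection in the sparse symmetric model. More recently, Khalili et al. (2026) treated overspecified mixture regression in fixed dimension, and Pham et al. (2026) gave separation-dependent bounds for the global penalized likelihood estimator in sparse Gaussian location mixtures. To our knowledge, the optimal dependence on $\Delta$ in model (1), with unrelated coefficient vectors and unknown proportions, has not been determined.

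This article makes three contributions. The first is a convergence theorem with no lower or upper bound on $\Delta$. Assume $n\gtrsim m$, proportions bounded away from zero, the design condition (C1) below, and an initial error of at most a small multiple of $\Delta$. For $1\le\ell\le m$, with probability at least $1-5e^{-\ell}$, our algorithm converges to an error of order $\min\{\Delta,\Psi(\Delta)\}$, where
$$\Psi(\Delta)=\varepsilon+\frac{\varepsilon}{\Delta}+\frac{\sqrt{\ell/n}}{\Delta^2}.\tag{2}$$
All iterations use the same sample, and the contraction factor does not depend on $\Delta$.

The second contribution is a matching lower bound for fixed $\ell$ and $2\le s\le p/4$. It holds even if the estimator is given the initial value and the law of $X$. The last term in (2) is the cost of the unknown proportions, and it does not involve the dimension. It parallels the term $n^{-1/6}$ in the worst-case rate $(p/n)^{1/4}+n^{-1/6}$ that Doss et al. (2023) obtained by moment methods for two-component Gaussian location mixtures.

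The third contribution concerns the unmodified algorithm of WZM when $\Delta$ is large. With suitable tuning it attains the rate $\varepsilon$, without Gaussian predictors or a bound on $\|\beta_k^*\|_2$.

Section 2 describes the algorithm, and Section 3 states the upper and lower bounds. Section 4 treats estimation without an initial value, and Section 5 discusses limitations. The proofs are in the supplementary material at the end.

## 2 Estimation

We observe $n$ independent copies of $(X,Y)$ and write $\mathbb P_n$ for the sample average. For $\theta=(\omega_1,\beta_1,\beta_2)$, put $r_k=Y-X^T\beta_k$, and let $\phi$ be the standard normal density. The E-step computes
$$\eta_k(\theta)=\frac{\omega_k\phi(r_k)}{\omega_1\phi(r_1)+\omega_2\phi(r_2)}.$$
The M-step of WZM is
$$\omega_k^+=\mathbb P_n\eta_k(\theta),\qquad (\beta_1^+,\beta_2^+)\in\arg\min_{\beta_1',\beta_2'}\ \sum_{k=1}^2\mathbb P_n\big[\eta_k(\theta)(Y-X^T\beta_k')^2\big]+\lambda\sum_{j=1}^p\sqrt{\beta_{1j}'^2+\beta_{2j}'^2}.\tag{3}$$

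For small $\Delta$, the likelihood has very different curvatures in different directions. We separate these directions with the coordinates
$$\mu=\omega_1\beta_1+\omega_2\beta_2,\qquad v=\sqrt{\omega_1\omega_2}\,(\beta_1-\beta_2),\qquad \gamma=\tfrac12\log(\omega_2/\omega_1).$$
Then $\beta_k=\mu+z_k(\gamma)v$, where $z_1=e^\gamma$ and $z_2=-e^{-\gamma}$. A variable equal to $z_k$ with probability $\omega_k$ has mean $0$, variance $1$ and third moment $2\sinh\gamma$. Thus $\mu$, $v$ and $\gamma$ first appear in the conditional mean, variance and third central moment of $Y$. For small $\Delta$, the corresponding curvatures are of orders $1$, $\Delta^2$ and $\Delta^6$.

With $r=Y-X^T\mu$ and $b=X^Tv$, the conditional density of $Y$ is $f(r,b,\gamma)=\sum_k\omega_k\phi(r-z_kb)$. Its scores are computed from the E-step:
$$g_1=-\partial_r\log f=\sum_k\eta_kr_k,\qquad g_2=\partial_b\log f=\sum_k\eta_kz_kr_k,$$
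$$g_3=\partial_\gamma\log f=2(\omega_1-\eta_1)+b\sum_k\eta_k|z_k|r_k.$$
For a scale $d$ comparable to $\Delta$, define
$$S_1=g_1,\qquad S_2=g_2/d,\qquad S_3=g_3/d^3.$$
Let $\mathrm{clip}$ be the projection onto $[-\varepsilon^{-1/4},\varepsilon^{-1/4}]$, and let $\mathrm{soft}_\lambda$ be entrywise soft thresholding at level $\lambda$. The constants $D,c_0,\alpha,\kappa,\delta_1,C_1,\dots,C_4$ below are fixed in the proof of Theorem 1, and $c_w$ is a lower bound on the true proportions.

**Algorithm 1** (penalized EM for model (1) at any signal strength).

*Input:* the data, $s$, a confidence parameter $\ell\in[1,m]$, and distinct $s$-sparse vectors $\widehat\beta_1^{(0)},\widehat\beta_2^{(0)}$. Set
$$w_0=\widehat\beta_1^{(0)}-\widehat\beta_2^{(0)},\qquad d=2^{\lceil\log_2\|w_0\|_2\rceil},\qquad \zeta=\frac{\varepsilon}{d^2}+\frac{\sqrt{\ell/n}}{d^3}.$$

*Iterate:*

(a) If $d>D$, set $\widehat\omega_1^{(0)}=1/2$. For $t\ge1$, obtain $\widehat\theta^{(t)}$ from $\widehat\theta^{(t-1)}$ by (3), with $\lambda=(C_1d\,4^{-t}+C_2\varepsilon)/\sqrt s$.

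(b) If $d\le D$ and $\zeta\le c_0$, let $\widehat\omega_1^{(0)}$ be the projection of
$$\mathbb P_n\big[(Y-X^T\widehat\beta_2^{(0)})X^Tw_0\big]\big/\,\mathbb P_n(X^Tw_0)^2$$
onto $[c_w,1-c_w]$. Convert $\widehat\theta^{(0)}$ to $(\mu^{(0)},v^{(0)},\gamma^{(0)})$, and let $\Pi$ be the projection onto $[\gamma^{(0)}-\delta_1,\gamma^{(0)}+\delta_1]$. For $t\ge0$, evaluate the scores at the current iterate, put $\lambda_t=(C_3\kappa^t+C_4\zeta)/\sqrt s$, and update
$$\begin{aligned}
\mu^{(t+1)}&=\mathrm{soft}_{d\lambda_t}\big(\mu^{(t)}+\alpha\,\mathbb P_n[\mathrm{clip}(S_1)X]\big),\\
v^{(t+1)}&=\mathrm{soft}_{d\lambda_t}\big(v^{(t)}+\alpha d^{-1}\,\mathbb P_n[\mathrm{clip}(S_2)X]\big),\\
\gamma^{(t+1)}&=\Pi\big(\gamma^{(t)}+\alpha d^{-3}\,\mathbb P_n\mathrm{clip}(S_3)\big).
\end{aligned}$$

(c) Otherwise, keep the initial vectors.

*Output:* the iterates, expressed in the original coordinates.

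Each iteration of (b) costs $O(np)$ operations. It is a gradient M-step in the sense of Balakrishnan et al. (2017) and Wang et al. (2015), with a separate step size for each block. The decreasing penalty comes from Yi and Caramanis (2015). Thresholded gradient steps scaled by the signal strength appear in sparse phase retrieval (Cai et al. 2016). Reparametrization by the mean and the difference of two components is familiar from testing problems (Kasahara and Shimotsu 2015).

## 3 Theory

### 3.1 Preliminary

Fix $c_w\in(0,1/2)$. The parameter space is
$$\Theta^*=\{\theta^*:\ c_w\le\omega_1^*\le1-c_w,\ \ \|\beta_1^*\|_0\le s,\ \|\beta_2^*\|_0\le s,\ \ \beta_1^*\ne\beta_2^*\}.$$
Let $\|w\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of $w$ in absolute value, equal to $\|w\|_2$ if $k\ge p$. Put $N(w)=\|w\|_2+\|w\|_1/\sqrt s$ and $\|h\|_n^2=\mathbb P_nh^2$. The sub-exponential and sub-Gaussian Orlicz norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The Hermite polynomials $H_l$ are normalized by $\mathrm EH_l(\xi+t)=t^l$, so that $H_2(t)=t^2-1$ and $H_3(t)=t^3-3t$.

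Positive constants $c,C$ may change from line to line. They depend only on $c_w$ and on $M$ in (C1), possibly through other constants already fixed. A bound holds *with high probability* (w.h.p.) if, for any prescribed $C'$, its constants can be chosen so that it fails with probability at most $e^{-C'm}$. Since $m\ge\log(ep)$, any fixed number of such bounds hold together with probability at least $1-e^{-m}\ge1-p^{-1}$.

To study (b), fix a deterministic $d$ with
$$\Delta/2\le d\le\min(3\Delta,D),\tag{4}$$
where $D\ge1$ is a constant. Use the scaled errors
$$x=(x_1,x_2,x_3)=\big((\mu-\mu^*)/d,\ (v-v^*)/d,\ \gamma-\gamma^*\big),\qquad u^*=v^*/d,\quad u=u^*+x_2.$$
Then $c\le\|u^*\|_2\le1$. With $V_1=V_2=X$ and $V_3=1$, the population and sample update directions are
$$F_j(x)=d^{-j}\,\mathrm E[S_jV_j],\qquad \widehat F_j(x)=d^{-j}\,\mathbb P_n[\mathrm{clip}(S_j)V_j].$$
An iteration of (b) forms $x+\alpha\widehat F(x)$ and then thresholds and projects.

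Let $R=\log(1/\varepsilon)$. Let $\chi$ be the odd function with $\chi(t)=t$ on $[0,R]$ and $\chi(t)=R+\tanh(t-R)$ for $t>R$. Define
$$\Omega=(\mathbb P_n-\mathrm E)\big[H_2(\chi(\xi))XX^T\big],\qquad T(u)=\mathbb P_n\big[H_3(\chi(\xi))\,\chi(X^Tu)^3\big].$$

### 3.2 Main results

We use three conditions.

* **(C1)** For every unit vector $w$, $\|X^Tw\|_{\psi_2}\le M$ and $\mathbb P(|X^Tw|\le t)\le Mt$ for all $t>0$.
* **(C2)** $n\ge C_0m$ for a sufficiently large constant $C_0$.
* **(C3)** The initial vectors are $s$-sparse and $\max_k\|\widehat\beta_k^{(0)}-\beta_k^*\|_2\le C_b\Delta$, for a sufficiently small constant $C_b>0$.

Condition (C1) includes the design of WZM, namely $N(0,\Sigma)$ with eigenvalues bounded above and away from zero. Condition (C2) is implied by their sample size condition. Condition (C3) is a basin of the same order as theirs, and it asks nothing of the initial proportions. Its sparsity requirement is harmless, because keeping the $s$ largest entries of a vector at most doubles its distance to an $s$-sparse vector.

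The weak-signal analysis rests on a contraction lemma and a concentration lemma.

**Lemma 1.** *Assume (C1) and (4). There are constants $\tau_0,\delta_0,\alpha,\nu\in(0,1/4)$ with the following properties. Put $\tau=\max(d,\tau_0)$, $\|x\|_\tau^2=\sum_j\tau^{2j}\|x_j\|_2^2$ and $\mathcal B=\{x:\|x\|_\tau\le\delta_0\}$. Then $\mathcal B$ lies in the Euclidean unit ball, $F(0)=0$, and*
$$\|x+\alpha F(x)-x'-\alpha F(x')\|_\tau\le(1-4\nu)\|x-x'\|_\tau,\qquad x,x'\in\mathcal B.\tag{5}$$
*Moreover, the blocks of the Jacobian satisfy*
$$\|\partial_kF_j(x)\|_{\rm op}\le Cd^{2\max(k-j,0)},\qquad\|x\|_2\le1.\tag{6}$$

**Lemma 2.** *Assume (C1), (C2), (4) and $\varepsilon\le d^2$. Let $\bar s\ge2s$ be a fixed multiple of $s$, and let $\mathcal U$ be the set of $\bar s$-sparse vectors of norm at most $2$. W.h.p., for all $\|x\|_2\le1$ with $x_1,u\in\mathcal U$,*
$$\begin{gathered}
\|\widehat F_1(x)-F_1(x)\|_{(\bar s)}+\|\widehat F_2(x)-F_2(x)-d^{-2}\Omega u\|_{(\bar s)}\le C\varepsilon/d,\\
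|\widehat F_3(x)-F_3(x)|\le Cd^{-3}|T(u)|+C\varepsilon/d^2,
\end{gathered}\tag{7}$$
*and for all $w,w'\in\mathcal U$,*
$$\|\Omega w\|_{(\bar s)}\le C\varepsilon\|w\|_2,\quad |T(w)-T(w')|\le C\varepsilon\|w-w'\|_2,\quad \|H_3(\chi(\xi))\chi(X^Tw)^3\|_n\le C.\tag{8}$$

Lemma 1 gives a contraction factor that is uniform as $\Delta\to0$. Lemma 2 isolates the leading fluctuations. The matrix $\Omega$, which perturbs $v$, does not depend on the signs of the errors $\xi_i$. Each summand of $T$, which perturbs $\gamma$, is odd in $\xi_i$.

**Theorem 1.** *Assume (C1) and (C2), and let $\theta^*\in\Theta^*$ and $1\le\ell\le m$. The constants of Algorithm 1, including $\kappa\in(0,1)$, can be chosen to depend only on $(M,c_w)$ so that the following holds with probability at least $1-5e^{-\ell}$. For all initial values satisfying (C3) and all $t\ge0$,*
$$\max_k\|\widehat\beta_k^{(t)}-\beta_k^*\|_2\le C\kappa^t(1+\Delta)+C\min\{\Delta,\Psi(\Delta)\}.$$
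*For $t\ge C\log\{(1+\Delta)/\varepsilon\}$, the error is at most $C\min\{\Delta,\Psi(\Delta)\}$. In cases (a) and (b), also*
$$|\widehat\omega_1^{(t)}-\omega_1^*|\le C\,\frac{\kappa^t(1+\Delta)+\Psi(\Delta)}{\min(1,\Delta)}.$$

The event in Theorem 1 does not depend on the initial value, which may therefore be computed from the same data. For fixed $\ell$, the order of $\Psi(\Delta)$ is $\varepsilon$ when $\Delta\ge1$, $\varepsilon/\Delta$ when $m^{-1/2}\le\Delta\le1$, and $n^{-1/2}\Delta^{-2}$ when $\Delta\le m^{-1/2}$. The bound is small relative to $\Delta$ when $n\gg m+m\Delta^{-4}+\Delta^{-6}$.

The last term of (2) is the main difficulty. A uniform bound on $T(u)$ would give $\varepsilon/\Delta^2$ in its place, which is larger by the factor $\sqrt{m/\ell}$. We instead compare the iterates with an auxiliary run in which the signs of the errors are redrawn. The two runs share $\Omega$ and stay close, while the auxiliary run is independent of the signs that enter $T$. Chen et al. (2019) used auxiliary sequences with random signs for a different purpose in phase retrieval.

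For strong signals we have a more precise statement about the algorithm of WZM. Put
$$\mathrm{err}(\theta)=|\omega_1-\omega_1^*|+N(\beta_1-\beta_1^*)+N(\beta_2-\beta_2^*).$$

**Theorem 2.** *Assume (C1) and (C2). There are constants $D_0,c_*,C_5,C_6$ such that, for $\theta^*\in\Theta^*$ with $\Delta\ge D_0$, the following holds w.h.p. Whenever $\widehat\omega_1^{(0)}\in[c_w/2,1-c_w/2]$ and $\mathrm{err}(\widehat\theta^{(0)})\le\varrho\le c_*\Delta$, iteration (3), with $\lambda=(4^{-t}\varrho+C_5\varepsilon)/(C_6\sqrt s)$ at step $t$, satisfies*
$$\mathrm{err}(\widehat\theta^{(t)})\le4^{-t}\varrho+C_5\sqrt{s\log(ep/s)/n},\qquad t\ge0.$$

If the initial errors obey a cone condition $\|w\|_1\le C\sqrt s\|w\|_2$, then $\mathrm{err}(\widehat\theta^{(0)})$ is equivalent to the Euclidean initial error in Theorem 1 of WZM.

We now show that the rate in Theorem 1 cannot be improved. Let $\mathrm{Loss}(\widehat\beta,\beta^*)$ be $\max_k\|\widehat\beta_k-\beta_k^*\|_2$, minimized over the two labelings. For $\Delta_0>0$, let
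$$\Theta(\Delta_0)=\{\theta^*\in\Theta^*:\Delta_0/2\le\Delta\le2\Delta_0\}.$$
Put $v^\circ=(\Delta_0/2,0,\dots,0)^T$. Let $\Theta^\circ(\Delta_0)$ be the subset of $\Theta(\Delta_0)$ on which the fixed initial value $(v^\circ,-v^\circ)$ satisfies (C3).

**Theorem 3.** *Fix any law of $X$ satisfying (C1), let $2\le s\le p/4$, and take $\ell=1$ in (2). For every $n\ge1$ and $\Delta_0>0$,*
$$\inf_{\widehat\beta}\sup_{\theta^*\in\Theta^\circ(\Delta_0)}\mathbb P\Big(\mathrm{Loss}(\widehat\beta,\beta^*)\ge c\min\{\Delta_0,\Psi(\Delta_0)\}\Big)\ge\frac14.$$

For fixed $\ell$, this also justifies case (c): there, no estimator improves on the initial value by more than a constant factor in the worst case.

## 4 Extension to estimation without an initial value

Condition (C3) becomes more demanding as $\Delta$ decreases. When the order of $\Delta$ is known, it can nevertheless be met from the data throughout the range in which $\Psi(\Delta)$ is small relative to $\Delta$.

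**Theorem 4.** *Assume (C1), (C2), $1\le\ell\le m$, and $\Delta_0\ge C\{\varepsilon^{1/2}+(\ell/n)^{1/6}\}$ for a sufficiently large $C$. There is an estimator, depending on $\Delta_0$, that for every $\theta^*\in\Theta(\Delta_0)$ satisfies (C3) up to relabeling with probability at least $1-3e^{-\ell}$. Algorithm 1 started from it attains $\mathrm{Loss}\le C\Psi(\Delta_0)$ with probability at least $1-13e^{-\ell}$.*

If $2\le s\le p/4$, then $m>4$, so we may take $\ell=4$, for which $13e^{-\ell}<1/4$. Theorems 3 and 4 then identify $\Psi(\Delta_0)$ as the minimax rate over all of $\Theta(\Delta_0)$ in this range.

This initial estimator splits the sample in three and uses exhaustive search, so it is a statistical benchmark only. Fan et al. (2018) and Brennan and Bresler (2020) give evidence that efficient methods need a sample size of order $s^2$ in the symmetric model.

## 5 Discussion

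We determined the local minimax rate for a sparse two-component mixture regression at every signal-to-noise ratio, and attained it by a geometrically convergent algorithm that reuses the whole sample.

The theory assumes a known noise variance and proportions bounded away from zero. The tuning uses $s$ and constants that we have not optimized. For weak signals the guarantee concerns the rescaled M-step, and we make no claim about iteration (3) in that regime. Unknown variance and more than two weakly separated components are natural next problems.

# Supplementary material

Let $\mathcal S$ be the union of the two true supports, so $|\mathcal S|\le2s$, and put $Z=z_W(\gamma^*)$. Under (C2), $\varepsilon$ is smaller than any constant we require.

## S.1 Technical lemmas

Sorting the entries of $w$ by magnitude and cutting them into blocks of size $s$ writes $w$ as a sum of $s$-sparse vectors whose norms add up to at most $N(w)$. We call this the block decomposition.

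**Lemma S.1.** *Under (C1), w.h.p. the following holds for $U=\xi$ and for all $U=X^Tw$ with $N(w)\le1$. For every $I\subset\{1,\dots,n\}$, with $q=|I|/n$, and every $y>0$,*
$$\|1_IU\|_n^2\le C\{\varepsilon^2+q\log(e/q)\},\tag{S.1}$$
$$\mathbb P_n(|U|>y)\le\max\{\varepsilon^2,e^{1-cy^2}\}.\tag{S.2}$$

*Proof.* For fixed $I$ and a unit vector $w$, Chernoff's bound gives $\sum_{i\in I}(X_i^Tw)^2\le M^2(|I|+t)$ except with probability $e^{-t}$. The unit spheres of the $s$-dimensional coordinate subspaces have $1/2$-nets of total size at most $e^{3m}$. There are at most $(en/k)^k$ sets $I$ of size $k$. A union bound with $t=2|I|\log(en/|I|)+Cm$ proves (S.1) for $s$-sparse unit vectors, and the block decomposition extends it to $N(w)\le1$. The same argument without a net applies to $\xi$.

For $I=\{i:|U_i|>y\}$ with $q>\varepsilon^2$, (S.1) gives $y^2\le2C\log(e/q)$. This proves (S.2). ∎

For a function $h$ of $(X,W,\xi)$, put $\|h\|_*=\|h\|_{L_4}+\varepsilon\|h\|_{\psi_1}$.

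**Lemma S.2.** *Let $\vartheta$ range over a set of tuples made of a fixed number of scalars and $Cs$-sparse vectors, all of norm at most $C$. Suppose that $h_\vartheta$ is pointwise continuous in $\vartheta$, that $\|h_\vartheta\|_*\le C$, and that $\|h_\vartheta-h_{\vartheta'}\|_*\le C\|\vartheta-\vartheta'\|_2$. Then w.h.p. $\sup_\vartheta|(\mathbb P_n-\mathrm E)h_\vartheta|\le C\varepsilon$.*

*Proof.* If $\|h\|_*\le\delta$, then for integers $k\ge2$,
$$\mathrm E|h|^k\le\|h\|_{L_4}^2(\mathrm E|h|^{2k-4})^{1/2}\le k!\,\delta^2(C\delta/\varepsilon)^{k-2}.$$
Under this moment condition, Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10) gives
$$|(\mathbb P_n-\mathrm E)h|\le C\delta\{\sqrt{t/n}+t/(n\varepsilon)\}$$
except with probability $2e^{-t}$.

For $l\ge0$, the index set has a $2^{-l}$-net of log-cardinality at most $C(l+1)m$. Apply the last bound with $t=C'(l+1)m$ to the points of the first net, and to the increments between points of nets $l$ and $l+1$ at distance at most $2^{1-l}$. For large $C'$, a union bound makes all these bounds hold together. Summing along a chain gives $C\varepsilon\sum_l(l+1)2^{-l}\le C\varepsilon$. ∎

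Apply Lemma S.2 to linear and bilinear forms, and use the block decomposition. For any fixed sub-Gaussian function $U$ of $(X,W,\xi)$, w.h.p., for all $w$ and $k=1,2$,
$$|(\mathbb P_n-\mathrm E)[UX^Tw]|\le C\|U\|_{\psi_2}\,\varepsilon N(w),\qquad |(\mathbb P_n-\mathrm E)[1_{\{W=k\}}(X^Tw)^2]|\le C\varepsilon N(w)^2.\tag{S.3}$$
By (C1), $\mathrm E(X^Tw)^2\ge\|w\|_2^2/(8M^2)$. Hence under (C2), w.h.p., $c\|w\|_2\le\|X^Tw\|_n\le C\|w\|_2$ for all $4s$-sparse $w$.

**Lemma S.3.** *Let $K\ge1$ be an integer, $\bar s=4Ks$, and let $w^*$ be supported on $\mathcal S$. Put $\mathcal T_\lambda(w)=\mathrm{soft}_\lambda(w^*+w)-w^*$. If $\|w\|_{(\bar s)}\le\lambda\sqrt{Ks}$, then $\mathcal T_\lambda(w)$ has at most $Ks$ nonzero entries outside $\mathcal S$, and*
$$\|\mathcal T_\lambda(w)\|_2\le\|w\|_{(\bar s)}+\lambda\sqrt{2s}.$$
*If $(w',\lambda')$ satisfies the same hypothesis, then*
$$\|\mathcal T_\lambda(w)-\mathcal T_{\lambda'}(w')\|_2\le\|w-w'\|_{(\bar s)}+|\lambda-\lambda'|\sqrt{\bar s}.$$

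*Proof.* Fewer than $Ks$ entries of $w$ exceed $\lambda$ in absolute value, which gives the support bound. On the at most $\bar s$ relevant coordinates, use $|\mathcal T_\lambda(w)_j|\le|w_j|+\lambda1_{\{j\in\mathcal S\}}$ and $|\mathcal T_\lambda(w)_j-\mathcal T_{\lambda'}(w')_j|\le|w_j-w_j'|+|\lambda-\lambda'|$. ∎

## S.2 Proof of Lemma 1

Put $A=X^Tx_1$, $B=X^Tu$ and $B^*=X^Tu^*$. Then
$$r=\xi+d(ZB^*-A),\qquad b=dB.$$
Call a smooth function *tame* if it and each of its partial derivatives is bounded by a polynomial in its arguments, uniformly over $d,\gamma,\gamma^*,Z$ in compact sets. Tameness is preserved by sums, products, derivatives, substitution of the above expressions for $r$ and $b$, and expectation over $(\xi,Z)$. If a tame function is $O(d^j)$ as $d\to0$ with its other arguments fixed, then its quotient by $d^j$ is tame, by Taylor's formula with integral remainder. The same holds with $b$ in place of $d$.

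*Step 1: expansion of the scores.* The function $\log f$ is tame. Indeed, it is a log-sum-exp of two quadratics in $(r,b)$, and each derivative of log-sum-exp of positive order is bounded. The generating function of the Hermite polynomials gives
$$f(r,b,\gamma)/\phi(r)=1+\tfrac12b^2H_2(r)+\tfrac13\sinh(\gamma)\,b^3H_3(r)+\tfrac1{24}(1+4\sinh^2\gamma)\,b^4H_4(r)+O(b^5).$$
Taking logarithms and differentiating, we obtain tame functions $G_2,G_3$ of $(r,b,\gamma)$ such that
$$g_2=bH_2(r)+b^2G_2,\qquad g_3=\tfrac13\cosh(\gamma)\,b^3H_3(r)+\tfrac16\sinh(2\gamma)\,b^4H_4(r)+b^5G_3.\tag{S.4}$$
Hence each $S_j$ is a tame function of $(d,\gamma,Z,\xi,A,B,B^*)$. We can write $S_j=S_j^0+dS_j^1$, where $S_j^1$ is tame and
$$S_1^0=\xi,\qquad S_2^0=H_2(\xi)B,\qquad S_3^0=\tfrac13\cosh(\gamma)H_3(\xi)B^3.\tag{S.5}$$

*Step 2: uniform smoothness of $F$.* Hold $A,B,B^*,\gamma,\gamma^*$ fixed. Let $\tilde r=\xi+d\tilde ZB$, where $\tilde Z$ is independent of $\xi$ and has the two-point law determined by $\gamma$. Since $\tilde r$ has density $f(\cdot,b,\gamma)$, we have $\mathrm Eg_j(\tilde r,b,\gamma)=0$. Therefore
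$$\mathrm E[g_j\mid X]=\mathrm Eg_j(r,b,\gamma)-\mathrm Eg_j(\tilde r,b,\gamma).$$
Both $\mathrm EH_l(r)$ and $\mathrm EH_l(\tilde r)$ are $O(d^l)$. Replacing $r$ by $\tilde r$ changes the mean of any tame function by $O(d)$. By (S.4), the conditional means of $g_1,g_2,g_3$ are thus $O(d)$, $O(d^3)$ and $O(d^6)$.

It follows that $\Phi_j=d^{-j}\mathrm E[S_j\mid X]$ is tame, and $F_j(x)=\mathrm E[\Phi_jV_j]$. By (C1) and Hölder's inequality, the first two derivatives of $F$ have operator norm at most $C$ on $\|x\|_2\le1$.

Let $L(x)=\mathrm E\log f(r,b,\gamma)$. The chain rule gives
$$\nabla_jL=d^{2j}F_j.\tag{S.6}$$
Scores have mean zero at the truth, so $F(0)=0$. Symmetry of the Hessian gives $d^{2j}\partial_kF_j=d^{2k}(\partial_jF_k)^T$. Together with the bound on the first derivatives, this proves (6).

*Step 3: the information matrix.* At $x=0$, let $J=(\mathrm E[S_jS_k\mid X])_{j,k\le3}$. It is continuous in $(d,B^*,\gamma^*)$, including at $d=0$. We claim that it is positive definite whenever $B^*\ne0$.

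For $d=0$, this follows from (S.5) and the orthogonality of the Hermite polynomials. For $d>0$, the map from $(X^T\mu,b,\gamma)$ to the two component means $a_1,a_2$ and the proportion $\omega_1$ is a diffeomorphism, and $a_1\ne a_2$. The derivatives of the density in the latter coordinates are nonzero multiples of $\phi'(y-a_1)$, $\phi'(y-a_2)$ and $\phi(y-a_1)-\phi(y-a_2)$. These functions are linearly independent, which proves the claim.

By (C1), an event $\mathcal E=\{c\le|B^*|\le C\}$ has probability at least $3/4$. By compactness, $J\succeq cI$ on $\mathcal E$, uniformly over $d\in[0,D]$. For $j=1,2$, the event $|X^Tw_j|\ge\|w_j\|_2/(4M)$ also has probability at least $3/4$, so it meets $\mathcal E$ with probability at least $1/2$. Hence there is a constant $c_1>0$ such that, for all $w=(w_1,w_2,w_3)$,
$$\mathrm E\Big(\sum_jS_jV_j^Tw_j\Big)^2\ge c_1\|w\|_2^2.\tag{S.7}$$

*Step 4: contraction.* The information identity gives $-\partial_kF_j(0)=d^{k-j}\mathrm E[S_jS_kV_jV_k^T]$. If $d\ge\tau_0$, then (S.7), applied to $(d^jw_j)_j$, yields $-\langle w,F'(0)w\rangle_\tau\ge c_1\|w\|_\tau^2$.

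If $d<\tau_0$, the diagonal blocks contribute at least $c_1\|w\|_\tau^2$, by (S.7) applied to one block at a time. By (6), each off-diagonal block contributes in absolute value at most
$$C\tau_0^{2\max(j,k)}\|w_j\|_2\|w_k\|_2\le C\tau_0\|w\|_\tau^2.$$
We can therefore choose $\tau_0$ so that $-\langle w,F'(0)w\rangle_\tau\ge(c_1/2)\|w\|_\tau^2$ in both cases.

The norm $\|\cdot\|_\tau$ is now equivalent to the Euclidean norm with fixed constants. Since $F'$ is Lipschitz, the last inequality holds with $c_1/4$ at every point of $\mathcal B$ when $\delta_0$ is small. On $\mathcal B$,
$$\|w+\alpha F'(x)w\|_\tau^2\le(1-\alpha c_1/2+C\alpha^2)\|w\|_\tau^2.$$
Choosing $\alpha$ small and integrating along segments proves (5). ∎

## S.3 Proof of Lemma 2

For a tame function $G$ of $(d,\gamma,Z,\xi,A,B,B^*)$, let $\overline G$ be obtained by applying $\chi$ to the last four arguments. We have $|\chi(t)|\le\min(|t|,2R)$, $|\chi'|\le1$ and $|\chi''|\le1$. Thus $\overline G$ and its first derivatives in $(\gamma,A,B)$ are bounded both by a fixed polynomial and by $CR^C$.

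Consider the family $\overline G\,V_j^Tw$, indexed by $(\gamma,x_1,u,w)$, where $w\in\mathcal U$ for $j\le2$ and $w=1$ for $j=3$. By the mean value theorem, it is bounded and Lipschitz in $L_4$ with constant $C$, and in $\psi_1$ with constant $CR^C$. Since $\varepsilon R^C\le C$, Lemma S.2 gives w.h.p.
$$\sup|(\mathbb P_n-\mathrm E)[\overline G\,V_j^Tw]|\le C\varepsilon.\tag{S.8}$$
The same verification applies, for bounded $2\bar s$-sparse $w,w'$, to the three families
$$H_2(\chi(\xi))\,X^Tw\,X^Tw',\qquad H_3(\chi(\xi))\,(\chi^3)'(X^Tw)\,X^Tw',\qquad H_3(\chi(\xi))^2\chi(X^Tw)^6.$$
The first gives the bound on $\Omega$. The second has mean zero by the symmetry of $\xi$, and its sample average is the derivative of $T$ at $w$ in direction $w'$. Integrating along a segment gives the Lipschitz bound on $T$. The third has bounded mean. This proves (8).

Next we compare $\mathrm{clip}(S_j)$ with $\overline S_j$. Let $I$ be the set of observations at which one of $|\xi|,|A|,|B|,|B^*|$ exceeds $R$. By (S.2), $|I|/n\le4\varepsilon^2$, uniformly in $x$. Since $|\overline S_j|\le CR^C\le\varepsilon^{-1/4}$, we have $\mathrm{clip}(S_j)=\overline S_j$ outside $I$. By (S.1) and the Cauchy–Schwarz inequality,
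$$\big|\mathbb P_n[(\mathrm{clip}(S_j)-\overline S_j)V_j^Tw]\big|\le2\varepsilon^{-1/4}\,\|1_I\|_n\,\|1_IV_j^Tw\|_n\le C\varepsilon^{7/4}\sqrt R\le C\varepsilon^{3/2}.$$
By (C1) and Hölder's inequality, $|\mathrm E[(S_j-\overline S_j)V_j^Tw]|\le Ce^{-cR^2}\le C\varepsilon^{3/2}$.

Now $\varepsilon^{3/2}\le d\varepsilon$, and (S.8) applies to $S_j^1$. Hence, uniformly,
$$d^j\,w^T\{\widehat F_j(x)-F_j(x)\}=(\mathbb P_n-\mathrm E)[\overline S_j^{\,0}\,V_j^Tw]+O(d\varepsilon).$$
For $j=1$, the first term on the right is $O(\varepsilon)$ by (S.8). For $j=3$, it equals $\frac13\cosh(\gamma)T(u)$. For $j=2$, it becomes $w^T\Omega u$ when $\chi(B)$ is replaced by $B$. This replacement costs at most
$$CR^2\|1_IB\|_n\|1_IX^Tw\|_n+Ce^{-cR^2}\le CR^3\varepsilon^2\le Cd\varepsilon.$$
This proves (7). ∎

## S.4 Proof of Theorem 2

Write $r_k^*=Y-X^T\beta_k^*$, $E_k(\theta)=|\eta_k(\theta)-\eta_k(\theta^*)|(1+|r_k^*|)$ and $c_2=c_w/(16M^2)$.

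**Lemma S.4.** *Assume (C1). For each $\delta>0$ there is $c_\delta>0$ such that, if $\varepsilon\le c_\delta$ and $\Delta\ge1/c_\delta$, the following holds w.h.p. For all $\theta$ with $\omega_1\in[c_w/2,1-c_w/2]$ and $\mathrm{err}(\theta)\le c_\delta\Delta$, all $w$, and $k=1,2$,*
$$\|E_k(\theta)\|_n\le\delta\,\mathrm{err}(\theta)+C\varepsilon,\qquad |\mathbb P_n\eta_k(\theta)-\omega_k^*|\le\delta,$$
$$\mathbb P_n[\eta_k(\theta)(X^Tw)^2]\ge c_2\|w\|_2^2-\delta N(w)^2.$$
*The constant $C$ does not depend on $\delta$.*

*Proof.* Put $\rho=\mathrm{err}(\theta)$ and $h=|\omega_1-\omega_1^*|+\sum_k|X^T(\beta_k-\beta_k^*)|$. By (S.1), for any set $I$ with $q=|I|/n$,
$$\|1_Ih\|_n^2\le C\{\varepsilon^2+q\log(e/q)\}\rho^2\le C(\varepsilon^2+\sqrt q)\rho^2.\tag{S.9}$$

*Pointwise bounds.* Along the segment from $\theta^*$ to $\theta$, we have $|r_k-r_k^*|\le h$ and $\min_l|r_l|\le|\xi|+h$. Since $\eta_k\le C\exp\{-(r_k^2-\min_lr_l^2)/2\}$, we have $\eta_k|r_k|\le C(1+\min_l|r_l|)$. Therefore
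$$\eta_k(\theta^*)|r_k^*|\le C(1+|\xi|),\qquad E_k\le C(1+|\xi|+h).\tag{S.10}$$
The derivative of $\eta_k$ along the segment satisfies
$$|\dot\eta_k|\le Ce^{-|r_1^2-r_2^2|/2}(1+|r_1|+|r_2|)\,h.\tag{S.11}$$
If $h\le1$, this gives $|\dot\eta_k|(1+|r_k^*|)\le C(1+\min_lr_l^2)h$. Using (S.10) when $h>1$, we obtain in all cases
$$E_k\le C(1+\xi^2)h.\tag{S.12}$$

Fix a small $a\in(0,1/2)$ and put $G=|X^T(\beta_1^*-\beta_2^*)|$. Call an observation *clear* if $G\ge a\Delta$ and $|\xi|+h\le a\Delta/4$. For such an observation, along the whole segment, $|r_W|\le G/4$ and the other residual has absolute value in $[3G/4,5G/4]$. If $\Delta$ is large in terms of $a$, then (S.11) gives, on clear observations,
$$E_k\le C(1+G)^2e^{-G^2/4}h\le ah,\qquad \eta_W(\theta)\ge1-Ce^{-G^2/4}\ge1-a.\tag{S.13}$$

*The last two assertions.* By (C1), Hoeffding's inequality and Markov's inequality, the fraction of unclear observations is at most
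$$Ma+C\varepsilon+C(1+\rho^2)/(a\Delta)^2\le Ca,$$
provided $c_\delta\le a^{3/2}$. Thus $|\mathbb P_n\eta_k(\theta)-\mathbb P_n(W=k)|\le Ca$, while $|\mathbb P_n(W=k)-\omega_k^*|\le C\varepsilon$ w.h.p. Also $\eta_k(\theta)\ge\frac12(1_{\{W=k\}}-1_{\rm unclear})$. By (S.1) and (S.3),
$$\mathbb P_n[\eta_k(\theta)(X^Tw)^2]\ge c_2\|w\|_2^2-C(\varepsilon+\sqrt a)N(w)^2.$$

*The first assertion.* We split the observations into three groups. The clear ones contribute at most $Ca\rho$ to $\|E_k\|_n$, by (S.13).

For the unclear ones with $|\xi|\le R$, put $U=(1+\xi^2)^21_{\rm unclear}1_{\{|\xi|\le R\}}$ and $q(t)=\mathbb P_n(U>t)$. We have $q(t)\le Ca$, and (S.2) gives $q(t)\le\max(\varepsilon^2,Ce^{-c\sqrt t})$. Hence $\sqrt{q(t)}\le\varepsilon+Ca^{1/4}e^{-c\sqrt t}$. By (S.12) and (S.9), their contribution to $\|E_k\|_n^2$ is at most
$$C\int_0^{4R^4}\mathbb P_n[1_{\{U>t\}}h^2]\,dt\le C(\varepsilon R^4+a^{1/4})\rho^2.$$

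Finally, let $I=\{i:|\xi_i|>R\}$ and $q=|I|/n$. By (S.2), $q\le\varepsilon^2$. Then (S.1) gives $qR^2\le C\varepsilon^2R$, so $q\le C\varepsilon^2/R$ and $q\log(e/q)\le C\varepsilon^2$. A second use of (S.1), with (S.9) and (S.10), gives $\|1_IE_k\|_n\le C\varepsilon(1+\rho)$.

None of the constants $C$ depends on $a$. Choosing $a$ and then $c_\delta$ small completes the proof. ∎

We turn to one M-step from a point $\theta$ covered by Lemma S.4, with $\delta\le\min(c_w/2,c_2/512)$. Note that $\mathrm E[\eta_k(\theta^*)r_k^*\mid X]=\mathrm E[1_{\{W=k\}}\xi\mid X]=0$ and $\mathrm E\eta_k(\theta^*)=\omega_k^*$. By (S.3), (S.10), Hoeffding's inequality, the Cauchy–Schwarz inequality and Lemma S.4, w.h.p.
$$|\mathbb P_n[\eta_k(\theta)r_k^*X^Tw]|\le\Xi\,N(w),\qquad|\omega_1^+-\omega_1^*|\le\Xi,\qquad \Xi=C'\{\delta\,\mathrm{err}(\theta)+\varepsilon\},$$
where $C'$ does not depend on $\delta$. Lemma S.4 also gives $\omega_1^+\in[c_w/2,1-c_w/2]$.

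Suppose $\lambda\sqrt s\ge8\Xi$. Let $U$ be the matrix with columns $U_k=\beta_k^+-\beta_k^*$, let $\|U\|_{2,1}$ be the sum of its row norms, and put $\mathcal N=N(U_1)+N(U_2)$. Then $\mathcal N\le\sqrt2(\|U\|_F+\|U\|_{2,1}/\sqrt s)$ and $\|U_{\mathcal S}\|_{2,1}\le\sqrt{2s}\|U\|_F$. Comparing the objective in (3) at $\beta^+$ and $\beta^*$ gives
$$\sum_k\mathbb P_n[\eta_k(\theta)(X^TU_k)^2]\le2\Xi\mathcal N+\lambda\big(2\|U_{\mathcal S}\|_{2,1}-\|U\|_{2,1}\big)\le\lambda\sqrt s\,\big(4\|U\|_F-\mathcal N/4\big).$$
The left side is nonnegative, so $\mathcal N\le16\|U\|_F$. By Lemma S.4, the left side is then at least $(c_2/2)\|U\|_F^2$. Hence $\|U\|_F\le8\lambda\sqrt s/c_2$, and
$$\mathrm{err}(\theta^+)\le C_6\lambda\sqrt s,\qquad C_6=1+128/c_2.$$

Put $\varrho_t=4^{-t}\varrho+C_5\varepsilon$. Choose $\delta$ small and $C_5$ large so that $8C'(4\delta+1/C_5)\le1/C_6$. Take $c_*=c_\delta/2$ and $D_0=1/c_\delta$. By (C2), $C_5\varepsilon\le1/2$, so $\varrho_t\le c_\delta\Delta$ for all $t$. If $\mathrm{err}(\widehat\theta^{(t)})\le\varrho_t$, then
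$$8\Xi\le8C'(4\delta+1/C_5)\varrho_{t+1}\le\varrho_{t+1}/C_6,$$
and the right side is the value of $\lambda\sqrt s$ at step $t+1$. Thus $\mathrm{err}(\widehat\theta^{(t+1)})\le\varrho_{t+1}$, and the theorem follows by induction. ∎

## S.5 Proof of Theorem 1

Take $C_b\le1/8$. Then $\|w_0\|_2\in[3\Delta/4,5\Delta/4]$. So $d$ takes one of at most two deterministic values, both in $[\Delta/2,3\Delta]$. We treat each value separately.

**Cases (a) and (c).** Set $D=3\max(1,D_0,12/c_*)$, $C_1=c_*/(3C_6)$ and $C_2=C_5/C_6$, and take $C_b\le c_*/60$. In case (a), $\Delta\ge D/3$ and
$$\mathrm{err}(\widehat\theta^{(0)})\le1+5C_b\Delta\le c_*\Delta/6\le c_*d/3\le c_*\Delta.$$
Theorem 2 with $\varrho=c_*d/3$ gives the assertions for any $\kappa\ge1/4$. In case (c), $\zeta>c_0$ implies $\Psi(\Delta)\ge c\Delta$. The initial error is then already at most $C\min\{\Delta,\Psi(\Delta)\}$.

**Case (b).** *Step 1: constants.* Take $\tau_0,\delta_0,\alpha,\nu$ from Lemma 1, and put
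$$\Lambda=\max(\tau_0^{-3},D^3),\quad \kappa=1-\nu,\quad \delta_1=\frac{\delta_0}{4\Lambda},\quad K=\Big\lceil\frac{4\Lambda^4}{\nu^2}\Big\rceil,\quad\bar s=4Ks.$$
Then $\Lambda^{-1}\le\tau^j\le\Lambda$ for $j=1,2,3$. Define
$$\rho_t=\frac{\delta_0}4\kappa^t+C_7\zeta,\qquad\lambda_t=\frac{\nu\rho_t}{2\Lambda\sqrt s},$$
which determines $C_3$ and $C_4$. We choose $C_7$ large relative to the constants in Lemmas 1 and 2, and then $c_0\le\min\{1,\delta_0/(4C_7)\}$ small. Thus $\rho_t\le\delta_0/2$, $\rho_{t+1}\ge\kappa\rho_t$ and $\varepsilon\le c_0d^2$. We work on the event of Lemma 2.

Write $y=(x_1,x_2)$ and $\|y\|_\tau=\|(y,0)\|_\tau$. Let $F_y$ and $\widehat F_y$ be the first two blocks of $F$ and $\widehat F$. Call $y$ *sparse* if each block has at most $Ks$ nonzero entries outside $\mathcal S$. Let $\|\cdot\|_{\tau,\bar s}$ denote $\|\cdot\|_\tau$ with $\|\cdot\|_{(\bar s)}$ used in the first two blocks.

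Since $\lambda_t\sqrt{Ks}\ge\Lambda\rho_t$ and $\sqrt2\,\Lambda\lambda_t\sqrt{2s}=\nu\rho_t$, Lemma S.3, with $w^*=\mu^*/d$ and $w^*=u^*$, has the following consequence.

> (T) If $\|y^{(t)}+\alpha\widehat F_y(x^{(t)})\|_{\tau,\bar s}\le(1-3\nu)\rho_t$, then $y^{(t+1)}$ is sparse and $\|y^{(t+1)}\|_\tau\le\rho_{t+1}$. If $\|x^{(t)}+\alpha\widehat F(x^{(t)})\|_{\tau,\bar s}\le(1-3\nu)\rho_t$, then also $\|x^{(t+1)}\|_\tau\le\rho_{t+1}$.

The second statement uses that $\gamma^*$ lies in the range of $\Pi$, which we now verify.

*Step 2: initialization.* We have
$$Y-X^T\widehat\beta_2^{(0)}=\omega_1^*X^Tw_0+X^T\sum_k\omega_k^*(\beta_k^*-\widehat\beta_k^{(0)})+(\xi+ZX^Tv^*).$$
The vector in the second term is $4s$-sparse with norm at most $C_b\Delta$. The last term has conditional mean zero given $X$, and it has bounded $\psi_2$ norm because $\Delta\le2D$. By (S.3), w.h.p.,
$$|\widehat\omega_1^{(0)}-\omega_1^*|\le C(C_b+\varepsilon/\Delta)\le C(C_b+\sqrt\varepsilon).$$
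The definitions of $\mu,v,\gamma$ now give $\|x^{(0)}\|_2\le C(C_b+\sqrt\varepsilon)\le\delta_1$, for small $C_b$ and large $C_0$.

So $y^{(0)}$ is sparse, $\|x^{(0)}\|_\tau\le\rho_0$, and $\gamma^*$ lies in the range of $\Pi$. Moreover, $\tau^3|x_3^{(t)}|\le2\Lambda\delta_1=\delta_0/2$ for all $t$. Hence $\|y^{(t)}\|_\tau\le\rho_t$ implies $x^{(t)}\in\mathcal B$.

*Step 3: a conditional bound on $T$.* Let $\varsigma_i$ be independent random signs, independent of everything else. Let $\mathcal G$ be generated by $(X_i,W_i,|\xi_i|,\varsigma_i)_{i\le n}$. Given $\mathcal G$, the signs of the $\xi_i$ are independent and uniform. Since $H_3\circ\chi$ is odd, Hoeffding's inequality shows that, for any $\mathcal G$-measurable vector $w$, with probability at least $1-2e^{-\ell}$,
$$|T(w)|\le\sqrt{2\ell/n}\ \|H_3(\chi(\xi))\chi(X^Tw)^3\|_n.\tag{S.14}$$
By (8), the right side is at most $C\sqrt{\ell/n}$ when $w\in\mathcal U$.

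*Step 4: the subcase $\varepsilon\le d^4$.* Apply (S.14) to $w=u^*$. Suppose that $y^{(t)}$ is sparse and $\|x^{(t)}\|_\tau\le\rho_t$. By (7) and (8),
$$\|\widehat F(x^{(t)})-F(x^{(t)})\|_{\tau,\bar s}\le C\zeta+C\varepsilon d^{-3}\|x_2^{(t)}\|_2\le(C/C_7+C\varepsilon^{1/4})\rho_t\le\nu\rho_t.$$
Together with (5) and (T), this closes the induction. Thus $\|x^{(t)}\|_\tau\le\rho_t$ for all $t$.

*Step 5: the subcase $d^4<\varepsilon$, first two blocks.* Here $d<1$ and $d^2\le\zeta$. By (6), $\|F_y(x)-F_y(y,0)\|_2\le Cd^2$ on $\mathcal B$. So for $x\in\mathcal B$ with $y$ sparse, (7) gives
$$\big\|\widehat F_y(x)-F_y(y,0)-(0,d^{-2}\Omega u)\big\|_{\tau,\bar s}\le C(\varepsilon/d+d^2)\le C\min(\zeta,d).\tag{S.15}$$
If $y^{(t)}$ is sparse and $\|y^{(t)}\|_\tau\le\rho_t$, then (5), (8) and (S.15) yield
$$\|y^{(t)}+\alpha\widehat F_y(x^{(t)})\|_{\tau,\bar s}\le(1-4\nu)\rho_t+C\zeta\le(1-3\nu)\rho_t.$$
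By (T), $y^{(t)}$ is sparse and $\|y^{(t)}\|_\tau\le\rho_t$ for all $t$.

*Step 6: the subcase $d^4<\varepsilon$, auxiliary run.* Define $\tilde Y_i=X_i^T\beta_{W_i}^*+\varsigma_i|\xi_i|$. Run the updates in (b) on $(X_i,\tilde Y_i)$ with the same $d$ and $\lambda_t$, starting from $\tilde x^{(0)}=0$ and projecting onto $[\gamma^*-\delta_1,\gamma^*+\delta_1]$. This run is $\mathcal G$-measurable and does not depend on the initial value of the actual run.

The new sample has the same law as the original one. Hence w.h.p. Lemma 2 and Step 5 hold for it too, with the same matrix $\Omega$.

Let $e_{t,t'}=\|y^{(t)}-\tilde y^{(t')}\|_\tau$, which is at most $\delta_0$. The second inequality of Lemma S.3, together with (5), (8) and (S.15), gives
$$e_{t+1,t'+1}\le(1-4\nu+C\varepsilon/d^2)\,e_{t,t'}+Cd+C\kappa^{\min(t,t')}.$$
For small $c_0$, the factor in front of $e_{t,t'}$ is at most $1-3\nu<\kappa$. Iterating $\min(t,t')$ times gives
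$$e_{t,t'}\le C(d+\kappa^{\min(t,t')}).$$
Fix a deterministic $t'$ with $\kappa^{t'}\le d$, and apply (S.14) to $w=u^*+\tilde x_2^{(t')}$. Then $\|u^{(t)}-w\|_2\le C(d+\kappa^t)$, and (8) gives, for every $t$,
$$|T(u^{(t)})|\le C\sqrt{\ell/n}+C\varepsilon(d+\kappa^t).$$

By (7) and $\varepsilon\le d^2$, it follows that $|\widehat F_3(x^{(t)})-F_3(x^{(t)})|\le C(\zeta+\kappa^t/d)$. By (5) at the point $(0,0,x_3)$ and by (6),
$$|x_3+\alpha F_3(x)|\le(1-4\nu)|x_3|+C\|y\|_\tau,\qquad x\in\mathcal B.$$
Consequently $|x_3^{(t+1)}|\le(1-4\nu)|x_3^{(t)}|+C(\zeta+\kappa^t/d)$, and so $|x_3^{(t)}|\le C(\zeta+\kappa^t/d)$.

*Step 7: conclusion.* In both subcases, $\|x^{(t)}\|_2\le C(\zeta+\kappa^t/d)$. This gives the bound on $\widehat\omega_1^{(t)}$. Since
$$\beta_k-\beta_k^*=d\big[x_1+z_k(\gamma)x_2+\{z_k(\gamma)-z_k(\gamma^*)\}u^*\big],$$
we also get $\|\widehat\beta_k^{(t)}-\beta_k^*\|_2\le C(\kappa^t+d\zeta)$. Here $d\zeta\le C\min\{\Delta,\Psi(\Delta)\}$.

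In cases (a) and (b), $\varepsilon\le C\min\{\Delta,\Psi(\Delta)\}$, which gives the statement on the number of iterations. We used a fixed number of high-probability events, and (S.14) once for each value of $d$. The total failure probability is at most $e^{-m}+4e^{-\ell}\le5e^{-\ell}$. ∎

## S.6 Proof of Theorem 3

Suppose (4) holds and $x$, with $\|x\|_2\le1$, is nonzero only in block $j$. By (S.6), (6) and $\nabla L(0)=0$, the Kullback–Leibler divergence for one observation satisfies
$$\mathrm{KL}(\theta^*,\theta)=L(0)-L(x)\le Cd^{2j}\|x_j\|_2^2.\tag{S.16}$$
Let $\theta_0=(1/2,v^\circ,-v^\circ)$. In each construction below, $c'$ is a small constant, chosen also so that all parameters belong to $\Theta^\circ(\Delta_0)$.

*Perturbing $v$.* By Massart (2007, Lemma 4.10), for $p'\ge4k$ there are binary vectors of length $p'$ and weight $k$, with pairwise Hamming distances above $k/2$, whose number has logarithm at least $0.233\,k\log(p'/k)$. Take $k=s-1$ and $p'=p-1$, and normalize. This gives a set $\mathcal W$ of $(s-1)$-sparse unit vectors with first entry zero, pairwise distances at least $1/2$, and $\log|\mathcal W|\ge cm$.

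For $w\in\mathcal W$, let
$$\theta_w=(1/2,\ v^\circ+tw,\ -v^\circ-tw),\qquad t=c'\min\{\Delta_0,\ \varepsilon/\min(1,\Delta_0)\}.$$
Revealing $W$ shows that $\mathrm{KL}(\theta_w,\theta_0)\le t^2\mathrm E(X^Tw)^2/2\le Ct^2$. If $\Delta_0\le1$, then (S.16), with $\theta^*=\theta_w$, $d=\Delta_0$ and $j=2$, improves this to $C\Delta_0^2t^2$. So $n\,\mathrm{KL}(\theta_w,\theta_0)\le0.01\log|\mathcal W|$ for small $c'$.

The parameters $\theta_0$ and $\theta_w$, $w\in\mathcal W$, are pairwise at least $t/2$ apart in $\mathrm{Loss}$. By Tsybakov (2009, Theorem 2.5), every estimator has $\mathrm{Loss}\ge t/4$ at one of them with probability at least
$$\frac{\sqrt{|\mathcal W|}}{1+\sqrt{|\mathcal W|}}\Big(1-0.02-\sqrt{0.02/\log|\mathcal W|}\Big)\ge\frac14.$$

*Perturbing $\gamma$.* Let $\Delta_0\le1$. Let $\theta_1$ have coordinates $(\mu,v,\gamma)=(0,v^\circ,t)$, where now $t=c'\min\{1,n^{-1/2}\Delta_0^{-3}\}$. By (S.16), with $\theta^*=\theta_0$, $d=\Delta_0$ and $j=3$,
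$$n\,\mathrm{KL}(\theta_0,\theta_1)\le Cn\Delta_0^6t^2\le1/8.$$
By Pinsker's inequality, the two laws of the sample are within $1/4$ in total variation. The two parameters are at least $t\Delta_0/2$ apart in $\mathrm{Loss}$. So every estimator has $\mathrm{Loss}\ge t\Delta_0/4$ with probability at least $3/8$ at one of them.

For $\Delta_0>1$, the last term of $\Psi(\Delta_0)$ is at most $\varepsilon$, and the first construction suffices. For $\Delta_0\le1$, the larger of the two lower bounds is at least $c\min\{\Delta_0,\Psi(\Delta_0)\}$. ∎

## S.7 Proof of Theorem 4

We use the median-of-means estimator. From $n'$ independent copies of a variable with standard deviation $\sigma'$, and for $1\le t\le cn'$, it estimates the mean within $C\sigma'\sqrt{t/n'}$ except with probability $e^{-t}$ (Lugosi and Mendelson 2019, Theorem 2).

Fix a small constant $\delta$. By (C2) and the condition on $\Delta_0$, the quantities $\varepsilon(1+\Delta^{-2})$ and $\sqrt{\ell/n}\,(1+\Delta^{-3})$ can be made as small as we need in terms of $\delta$. Split the sample into three parts of size at least $\lfloor n/3\rfloor$. Expectations in each step are conditional on the earlier parts.

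*The mean.* On the first part, let $\widehat\mu$ be the least squares estimator over $2s$-sparse vectors. The variable $Y-X^T\mu^*$ has conditional mean zero given $X$ and $\psi_2$ norm at most $C(1+\Delta)$. Comparing the residual sums of squares at $\widehat\mu$ and $\mu^*$, and using (S.3), gives w.h.p.
$$\|\widehat\mu-\mu^*\|_2\le C(1+\Delta)\varepsilon\le\delta\Delta.$$
Put $\hat r=Y-X^T\widehat\mu$. Then
$$\mathrm E[H_l(\hat r)\mid X]=\mathrm E\big[\{ZX^Tv^*-X^T(\widehat\mu-\mu^*)\}^l\mid X\big].\tag{S.17}$$

*The vector $v$.* Take a $\delta\Delta_0$-net of the $2s$-sparse vectors of norm at most $\Delta_0$, with log-cardinality at most $C_\delta m$. On this net, (S.17) gives
$$Q(v):=\mathrm E[(X^Tv)^4-2H_2(\hat r)(X^Tv)^2]=\mathrm E\big[\{X^T(v-v^*)\}^2\{X^T(v+v^*)\}^2\big]-\mathrm E(X^Tv^*)^4+O(\delta^2\Delta^4).$$
By (C1), the first term on the right is comparable to $\|v-v^*\|_2^2\|v+v^*\|_2^2$. On the second part of the sample, median-of-means estimates all values of $Q$ on the net, w.h.p., within $C_\delta\varepsilon\Delta^2(1+\Delta^2)\le\delta^2\Delta^4$.

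Let $\widehat v$ minimize these estimates. Comparison with the net point nearest to $v^*$ gives $\|\widehat v-v^*\|_2\|\widehat v+v^*\|_2\le C\delta\Delta^2$. The larger factor is at least $\|v^*\|_2\ge c\Delta$. Relabeling sends $(v^*,\gamma^*)$ to $(-v^*,-\gamma^*)$, so we may assume $\|\widehat v-v^*\|_2\le C\delta\Delta$.

*The proportions.* By (S.17),
$$\mathrm E[H_3(\hat r)X^T\widehat v]=2\sinh(\gamma^*)\,\mathrm E(X^T\widehat v)^4+O(\delta\Delta^4),\qquad \mathrm E(X^T\widehat v)^4\ge c\Delta^4.$$
On the third part, estimate both expectations by median-of-means. Except with probability $2e^{-\ell}$, both errors are at most $C\Delta(1+\Delta^3)\sqrt{\ell/n}\le\delta\Delta^4$. Define $2\sinh\widehat\gamma$ as the ratio of the two estimates. Then $|\widehat\gamma-\gamma^*|\le C\delta$.

The vectors $\widehat\mu+z_k(\widehat\gamma)\widehat v$, truncated to their $s$ largest entries, are within $C\delta\Delta\le C_b\Delta$ of $\beta_k^*$. The failure probability is at most $e^{-m}+2e^{-\ell}\le3e^{-\ell}$. Theorem 1 holds simultaneously for all initial values satisfying (C3). Applying it to both labelings of $\theta^*$ adds at most $10e^{-\ell}$ to the failure probability and proves the last assertion. ∎
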